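# A LOWER BOUND FOR GENERALIZED LEAST SQUARES WITH PRESPECIFIED WEIGHTS BASED ON PANEL COUNTS AT CLUSTERED VISITS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper considers how much the choice of weight can improve the monotone generalized least squares estimator of the mean function of a counting process. Visits cover the study period, including its endpoint, and gaps of length $r$ between visits have density of order $r^{\alpha-1}$, where $1/2<\alpha\le1$. Risk is the worst-case integrated squared error given the visit times. We allow any positive definite weight matrices that do not depend on the counts, have diagonal entries between two powers of $n$, and, for subjects with three or more visits, satisfy a weak diagonal dominance condition. For $\alpha\ge2/3$, none of them improves on the $n^{-2/3}$ risk of the identity weight by more than a power of $\log n$. The minimax risk under a second moment bound is shown to have order $n^{-(1+\alpha)/(1+2\alpha)}$ for $\alpha<1$, and $n^{-2/3}(\log n)^{-1/3}$ for $\alpha=1$. For $1/2<\alpha<1$, all the weights above are suboptimal by a power of $n$.

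*Key words and phrases:* Interval censoring, isotonic regression, minimax risk, optimal weight.

## 1. Introduction

Suppose that a counting process $N$ is recorded at finitely many visits for each of $n$ subjects, and that its mean function $\Lambda_0(t)=\mathrm E\{N(t)\}$ is to be estimated without a model for the process.

Sun and Kalbfleisch (1995) apply isotonic regression to the pooled counts, and Wellner and Zhang (2000) study two estimators based on a working Poisson likelihood. Wellner and Zhang (2007) obtain the $L_2$ rate $n^{1/3}$ for such estimators in a regression model. Hu, Lagakos and Lockhart (2009), hereafter HLL, minimize a generalized sum of squares over monotone functions, with a weight matrix determined by the visit times. They study consistency, indicate a rate of at least $n^{1/3}$, and ask for the optimal weight.

When visits can be close together, one may hope that a good weight improves the rate itself, since increments over short gaps have small variance. For interval censoring with two visits that are not separated, Birgé (1999) shows that the rate $(n\log n)^{1/3}$ is attainable at a point where the distribution function is regular; see also Groeneboom and Ketelaars (2011). Those results do not give the optimal global rate over all mean functions. Nor do they say what least squares can achieve when the weight is free.

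This paper addresses both questions when gaps of length $r$ have density of order $r^{\alpha-1}$, with $1/2<\alpha\le1$. The main result is a lower bound on the worst-case risk given the visit times. It holds simultaneously for all weights that do not use the counts and have diagonal entries of polynomial size. A weak diagonal dominance condition is imposed only on subjects with at least three visits. For $\alpha\ge2/3$, the Sun–Kalbfleisch estimator is optimal in this class up to logarithms. We also find the exact order of the minimax risk, which for $\alpha<1$ is smaller by a power of $n$. At $\alpha=2/3$, for example, the best such weight has risk $n^{-2/3+o(1)}$, while the best estimator has risk of order $n^{-5/7}$. For Poisson visits with a closing visit, the minimax rate in the metric of HLL is $n^{1/3}(\log n)^{1/6}$.

We take the study period to be $[0,1]$ and $N(0)=0$, and assume that the visits are independent of the process. Section 2 presents the lower bounds for least squares, and Section 3 constructs a minimax estimator. Section 4 examines specific schemes and weights, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

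## 2. A Lower Bound for Generalized Least Squares

Subject $i$ is seen at times $0<T_{i1}<\dots<T_{iK_i}\le1$. These schedules are i.i.d. copies of $(K,T_1,\dots,T_K)$, and together they form the *design*. Let $\mu(B)=\mathrm E\,\#\{j:T_j\in B\}$ and $d(f,g)^2=\int(f-g)^2d\mu$. We write $|B|$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line. Fix $\alpha\in(1/2,1]$.

**Condition V:**

(i) $\mathrm Ee^{cK}<\infty$ and $\mu(\{1\})>0$. For Borel sets $B\subset(0,1)$, $\mu(B)\ge c|B|$ and $\mathrm E[K^2\#\{j:T_j\in B\}]\le C|B|$.

(ii) On $\{0<s<t<1\}$, the expected number of consecutive pairs $(T_j,T_{j+1})$ has density at most $C(t-s)^{\alpha-1}$. The pair $(T_1,T_2)$, on the event $K\ge2$, has density at least $c(t-s)^{\alpha-1}$ there.

Let $\mathcal F$ be the class of nonnegative nondecreasing functions on $[0,1]$. For symmetric positive definite matrices $W_i=(W_{i,jl})$, let $\hat\Lambda_W$ be any minimizer over $g\in\mathcal F$ of

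$$\sum_{i=1}^n\sum_{j,l=1}^{K_i}W_{i,jl}\{N_i(T_{ij})-g(T_{ij})\}\{N_i(T_{il})-g(T_{il})\}.\tag{2.1}$$

The matrices may depend on $n$ and on the whole design, but not on the counts. Identity matrices give the Sun–Kalbfleisch estimator $\hat\Lambda_{SK}$. We take it to be the right-continuous step function that starts at zero and jumps only at visit times.

**Condition W:** For a fixed constant $A$ and all $i,j$:

(i) $n^{-A}\le W_{i,jj}\le n^A$;

(ii) if $K_i\ge3$, then $\sum_l|W_{i,jl}|\le(\log n)^AW_{i,jj}$.

For fixed $M\ge1$, let $\mathcal P_M$ be the laws of counting processes with $\mathrm EN(1)^2\le M$. Let $\mathcal S\subset\mathcal P_M$ be those with $N(1)\le1$. The risk of an estimator is

$$\mathcal R(\hat\Lambda,P)=\mathrm E_P\{d(\hat\Lambda,\Lambda_0)^2\mid\text{design}\}.$$

Appendix A defines *regular* designs by four bounds on numbers of visits, and shows that the design is regular with probability $1-O(n^{-2})$. In Theorems 1 and 3, the constants and the required size of $n$ depend only on $A$, $M$ and the visit scheme.

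**Theorem 1.** *Assume Condition V, and let $\gamma=\max\{2/3,\,4/(4+3\alpha)\}$. For large $n$ and every regular design:*

*(a) every choice of weights satisfying Condition W has*
$$\sup_{P\in\mathcal S}\mathcal R(\hat\Lambda_W,P)\ge n^{-\gamma}(\log n)^{-C};$$

*(b) $\sup_{P\in\mathcal P_M}\mathcal R(\hat\Lambda_{SK},P)\le Cn^{-2/3}$.*

Informally, a weight can beat the identity at a mean function of bounded slope only by relying on short gaps. If the mean function rises steeply where those gaps lie, their increments are no longer precise, and there are too few of them. The proof finds an unfavorable process for every weight, however irregularly the weight varies over subjects and time.

For a fixed integrable weight function, a single process suffices, no logarithm is lost, and Condition W is not needed.

**Theorem 2.** *Assume Condition V. Let $W$ be a fixed positive definite function of the subject's schedule, with $\mathrm E\sum_{j,l}|W_{jl}|<\infty$. For the law in $\mathcal S$ with $\Lambda_0(t)=t/2$,*
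$$\liminf_{n\to\infty}n^{2/3}\,\mathrm E\,d(\hat\Lambda_W,\Lambda_0)^2>0.$$

## 3. A Minimax Estimator

Put

$$\varepsilon=\varepsilon_n=\begin{cases}n^{-(1+\alpha)/(1+2\alpha)},&1/2<\alpha<1,\\ n^{-2/3}(\log n)^{-1/3},&\alpha=1,\end{cases}\qquad h=n\varepsilon^2,\qquad L=(\log n)^2.$$

We use increments to build an upper and a lower estimate of $\Lambda_0$, and confine $\hat\Lambda_{SK}$ between them. Where $\Lambda_0$ is flat the two estimates are close. Where it is steep they separate, and $\hat\Lambda_{SK}$ takes over. The idea of combining counts with increments weighted inversely to gap length, used here for $\alpha=1$, is from Birgé (1999).

### 3.1. Preparation

Divide $(0,1)$ into grid intervals of length $\eta=1/\lceil L/h\rceil$, and let $[t]=\lceil t/\eta\rceil$ be the index of the interval containing $t$. Let $\bar N(a)$ be the average of the counts recorded in interval $a$. For $a<b$, let $\bar D(a,b)$ be the average of $N_i(T_{i2})-N_i(T_{i1})$ over subjects with $T_{i1}$ in interval $a$ and $T_{i2}$ in interval $b$. Set $\bar D(b,a)=-\bar D(a,b)$.

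Let $Y_0,\dots,Y_\kappa$ be independent auxiliary variables, with $Y_0$ uniform on $[h,2h]$.

- If $\alpha<1$, choose $\kappa$ with $1/32<2^\kappa h\le1/16$, and let $Y_k$ be uniform on $[2^kh,2^{k+1}h]$.
- If $\alpha=1$, take $\kappa=1$, and give $Y_1$ density proportional to $1/r$ on $[n^{-1/4},1/4]$.

For $t\in[3h,1-3h]$, define two paths starting at $U_0^\pm=t\pm Y_0$. Put $U_k^\pm=U_{k-1}^\pm+Y_k$ if $t\le1/2$, and $U_k^\pm=U_{k-1}^\pm-Y_k$ otherwise. For large $n$ both paths stay in $[h,1-h]$.

### 3.2. The estimator and its risk

With $\mathrm E_*$ denoting integration over the auxiliary variables, let

$$\Lambda^\pm(t)=\mathrm E_*\Big\{\bar N([U^\pm_\kappa]\pm1)+\sum_{k=1}^\kappa\bar D\big([U^\pm_k]\mp1,\,[U^\pm_{k-1}]\pm1\big)\Big\}.\tag{3.1}$$

Define $\tilde\Lambda(t)$ as the median of $\Lambda^-(t)$, $\hat\Lambda_{SK}(t)$ and $\Lambda^+(t)$ on $[3h,1-3h]$, and as $\hat\Lambda_{SK}(t)$ elsewhere.

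**Theorem 3.** *Assume Condition V. For large $n$ and every regular design,*
$$c\,\varepsilon_n\le\inf_{\hat\Lambda}\sup_{P\in\mathcal S}\mathcal R(\hat\Lambda,P)\le\sup_{P\in\mathcal P_M}\mathcal R(\tilde\Lambda,P)\le C\varepsilon_n,$$
*where the infimum is over all estimators.*

A monotone estimator with the same order of risk is obtained by projecting $\tilde\Lambda$ onto $\mathcal F$ in $L_2$ of Lebesgue measure plus a unit mass at 1, since that measure is comparable to $\mu$.

For $1/2<\alpha<1$ we have $\gamma<(1+\alpha)/(1+2\alpha)$. Thus every weight satisfying Condition W misses the minimax risk by a power of $n$. For $\alpha=1$, Theorem 2 shows that every fixed integrable weight loses a factor of order at least $(\log n)^{1/3}$.

## 4. Choices of Observation Scheme and Weight Function

### 4.1. At most two visits

With probability $1/2$ let there be one visit, at time 1. Otherwise let there be two visits, with density proportional to $(t-s)^{\alpha-1}$. Condition V holds, and Condition W(ii) is empty. Theorem 1 then covers all positive definite weights satisfying W(i).

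Condition B of HLL requires $\mathrm E\operatorname{tr}W$ and $\mathrm E\operatorname{tr}W^{-1}$ to be finite. By Markov's inequality it implies W(i), with $A=2$ and probability tending to one.

### 4.2. Renewal visits

Let the visits in $(0,1)$ form a stationary renewal process with gamma gaps of shape $\alpha$, and add a closing visit at time 1. The pair densities have the order required in V(ii). Given a visit at $t$, $K$ is at most two plus the sum of two ordinary renewal counts on a unit interval. Renewal counts have exponential moments, so V(i) holds. The case $\alpha=1$ includes Observation Scheme A of HLL with a closing visit.

### 4.3. Standard weights

Let $\Omega$ be the matrix that takes counts to increments. Let $\Lambda$ be a working mean with $\Lambda(0)=0$ and derivative bounded away from zero and infinity. Condition W(ii) holds for diagonal weights, for the increment weight $\Omega'\Omega$, and for the Poisson weight $\Omega'\operatorname{diag}(1/\Delta\Lambda_j)\Omega$.

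It also holds for the inverse covariance of a mixed Poisson process with fixed frailty variance $\vartheta$. That matrix differs from the Poisson weight only in its last diagonal entry, which is

$$\frac1{\Delta\Lambda_K}-\frac{\vartheta}{1+\vartheta\Lambda(T_K)}\ge\frac1{\{1+\vartheta\Lambda(1)\}\Delta\Lambda_K}.$$

All gaps exceed $n^{-3}$ with probability tending to one. The identity, increment, Poisson and mixed Poisson weights then satisfy W(i) as well.

## 5. Final Remarks

Theorem 1 concerns risk given the visit times, and the unfavorable process may depend on those times. Theorem 2 is unconditional. Theorem 3 also holds unconditionally: its lower bound averages over a family that does not depend on the design, and $\tilde\Lambda$ can be set to zero on irregular designs.

Weights estimated from the counts are outside Theorems 1 and 2. We make no claim about the iteratively reweighted estimators of HLL or the Wellner–Zhang maximum likelihood estimator. It would be of interest to know whether they attain $\varepsilon_n$.

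We have not determined the best exponent for least squares when $\alpha<2/3$. When $\alpha=1$, the logarithmic loss in Theorem 1(a) leaves open whether weights outside Theorem 2 can attain the minimax order.

## Appendix. Some Technical Details

Throughout, $n$ is large. A visit $v=(i,j)$ has time $t_v=T_{ij}$ and index $j(v)=j$. We write $v\in B$ for $t_v\in B$, and $\#B$ for the number of visits in $B$. Let $r_v$ be the smaller of $1/8$ and the distance from $t_v$ to the nearest other visit of the same subject.

### A. Regular designs

A design is regular if the following hold, with suitable constants determined by Condition V.

- **(R1)** $K_i\le L$ for all $i$. There are at least $cn$ visits at time 1, and $\sum_{t_v=1}j(v)^2\le Cn$.
- **(R2)** For intervals $B\subset(0,1)$ with $|B|\ge n^{-9/10}$, $\#B\ge cn|B|$ and $\sum_{v\in B}j(v)^2\le Cn|B|$.
- **(R3)** For intervals $B\subset[1/4,3/4]$ and $r>0$, at most $C(n|B|r^\alpha+L^2)$ visits $v\in B$ have $r_v\le r$.
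- **(R4)** For grid intervals $B<B'$ of Section 3.1, at least $cn\int_B\int_{B'}(t-s)^{\alpha-1}dt\,ds$ subjects have $(T_{i1},T_{i2})\in B\times B'$.

These hold with probability $1-O(n^{-2})$. First, $\mathrm P(\max_i K_i>L)\le Cne^{-cL}$. After subjects with $K_i>L$ are discarded, each quantity above is a sum $S$ of independent variables in $[0,b]$, where $b=L^3$, or $b=L$ in (R3). Condition V gives the required bounds on $\mathrm ES$. Chernoff's inequalities give

$$\mathrm P(S\le\mathrm ES/2)\le e^{-\mathrm ES/(8b)},\qquad\mathrm P(S\ge2\mathrm ES+bL)\le e^{-L}.$$

Every mean used for a lower bound is at least a positive power of $n$. For (R4), this is because $n\eta^2\ge n^c$ when $\alpha>1/2$. By monotonicity it suffices to take a union bound over endpoints in $n^{-2}\mathbb Z$ and dyadic $r\in[n^{-2},1]$.

### B. Lemmas on the least squares estimator

Fix the design and the weights. Write $\hat\Lambda=\hat\Lambda_W$ and $\mathcal R^*=\sup_{P\in\mathcal S}\mathcal R(\hat\Lambda,P)$. For $v=(i,j)$, put

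$$F_v(g)=\sum_lW_{i,jl}\{N_i(T_{il})-g(T_{il})\},\qquad S_g(t)=\sum_{t_v>t}F_v(g),\qquad\omega_v=\sum_l|W_{i,jl}|.$$

Let $\omega(B)=\sum_{v\in B}\omega_v$. The first lemma is the usual optimality condition for a monotone fit; compare Wellner and Zhang (2000).

**Lemma 1.** *$S_{\hat\Lambda}(t)\le0$ for all $t$. If $\hat\Lambda$ is not constant on an interval $D$, then $S_{\hat\Lambda}(t)=0$ for some $t\in D$.*

**Proof.** Differentiating (2.1) in the feasible direction $1_{(t,1]}$ gives the inequality. Now take $a<b$ in $D$ with $\hat\Lambda(a)<\hat\Lambda(b)$, and let
$$\psi=\min\{\max(\hat\Lambda,\hat\Lambda(a)),\hat\Lambda(b)\}-\hat\Lambda(a).$$
The direction $-\psi$ is feasible, so $\sum_vF_v(\hat\Lambda)\psi(t_v)\ge0$. Let $a=u_0<\dots<u_q=b$ include all visit times between $a$ and $b$. The sum equals $\sum_{k<q}\{\hat\Lambda(u_{k+1})-\hat\Lambda(u_k)\}S_{\hat\Lambda}(u_k)$, so some $S_{\hat\Lambda}(u_k)$ is zero. ∎

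A *cell* is an interval $J=(b,b+\ell]$. Its *side cells* are $J^\pm=J\pm\ell$, and its *window* is $I=J^-\cup J\cup J^+$. All windows below lie in $(0,1)$. Define

$$\begin{aligned}H_I(g)&=\max_{t\in J^-}S_g(t)-\max_{t\in J^+}S_g(t)\\&=\sum_{v\in J}F_v(g)+\max_{t\in J^-}\sum_{v\in J^-,\,t_v>t}F_v(g)+\min_{t\in J^+}\sum_{v\in J^+,\,t_v\le t}F_v(g).\end{aligned}\tag{B.1}$$

By Lemma 1, $H_I(\hat\Lambda)=0$ unless $\hat\Lambda$ is constant on a side cell. Let $\rho_I$ be the probability measure $\omega(I)^{-1}\sum_{(i,j)\in I}\sum_l|W_{i,jl}|\delta_{T_{il}}$. Then

$$|H_I(g)-H_I(g')|\le\sum_{v\in I}|F_v(g)-F_v(g')|\le\omega(I)\int|g-g'|\,d\rho_I.\tag{B.2}$$

A process in $\mathcal S$ has the form $N(t)=1(X\le t)$, with $X\in(0,1]\cup\{\infty\}$. For fixed $g$, $F_v(g)$ is a constant plus $a_v(X_i)$, where
$$a_v(x)=\sum_lW_{i,jl}1(x\le T_{il}).$$

Suppose $\mathrm P(X=\infty)\ge1/4$. Call $I$ *$\sigma$-noisy* if there are $w,p>0$ and a set $V$ of $k$ visits in $J$, each the only visit of its subject in $I$, such that

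$$\mathrm P\{|a_v(X)|\ge w\}\ge p\ \ (v\in V),\qquad kp\ge1/32,\qquad w\sqrt{kp}\ge16\,\sigma\,\omega(I).$$

Since $kw\le\omega(I)$, this implies $\sigma<1$.

**Lemma 2.** *Let $I$ be $\sigma$-noisy, and let $V_0\subset V$ contain at least $k/4$ visits. Fix $g$, and condition on all subjects not represented in $V_0$. Then $|H_I(g)|\ge\sigma\omega(I)$ with probability at least an absolute constant $c_*>0$.*

**Proof.** By (B.1), $H_I(g)$ is a constant plus $\Sigma=\sum_{v\in V_0}a_v(X_i)$. Let $\Sigma'$ be an independent copy. The terms of $\Sigma-\Sigma'$ are independent and symmetric. As $a_v(\infty)=0$, each has modulus at least $w$ with probability at least $p/2$.

The expected number of such terms is at least $kp/8\ge1/256$. By the Paley–Zygmund inequality, there are at least $kp/16$ of them with probability bounded below. Given the moduli, the same inequality for random signs shows that $(\Sigma-\Sigma')^2$ is at least a quarter of the sum of squared moduli with probability at least $3/16$. Hence $|\Sigma-\Sigma'|\ge w\sqrt{kp}/8\ge2\sigma\omega(I)$ with probability bounded below. The triangle inequality gives the claim. ∎

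The next lemma says that a monotone function has too little entropy to satisfy many noisy equations $H_I=0$ at once.

**Lemma 3.** *Under $P\in\mathcal S$, let $m$ disjoint windows with cell length $\ell$ be $\sigma$-noisy. Suppose that the subjects in their sets $V$ have at most $K_*$ visits each, and that $d\Lambda_0\ge b\,dt$ on the windows. There is an absolute constant $C_*$ such that $m\sigma\ge C_*K_*$ implies*
$$\mathcal R(\hat\Lambda,P)\ge c\,mb^2\ell^3/K_*.$$

**Proof.** Select each window independently with probability $1/(2K_*)$. Call a visit in the set $V$ of a selected window *free* if its subject has no visit in another selected window. Given that its window is selected, a visit is free with probability at least $1/2$. By Markov's inequality, at least a quarter of $V$ is then free with probability at least $1/3$. So some selection contains $m'\ge m/(6K_*)$ windows with this property. Keep these windows.

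Fix $g$, and condition on all subjects except those with a free visit in a kept window. The variables $H_I(g)$ for the kept windows are then independent. By Lemma 2 and Hoeffding's inequality,

$$|H_I(g)|\ge\sigma\omega(I)\ \text{ for at least }c_*m'/2\text{ kept windows},\tag{B.3}$$

except with probability $\exp(-c_*^2m'/2)$.

Let $\rho$ be the average of their measures $\rho_I$. For any probability measure $\rho$ and $0<x<1$, the nondecreasing functions with values in $[0,2]$ can be covered by $\exp(C/x)$ balls of radius $x$ in $L_1(\rho)$, with $C$ absolute (van der Vaart and Wellner (1996, Theorem 2.7.5)). Take $x=c_*\sigma/4$. If $C_*$ is large, then with probability at least $1/2$, (B.3) holds for all centers $g$. We work on this event.

If $\hat\Lambda(1)>2$, then $d(\hat\Lambda,\Lambda_0)^2\ge\mu(\{1\})$. This suffices, because $3m\ell b\le1$. Otherwise take a center $g$ within $x$ of $\hat\Lambda$. At most $c_*m'/4$ kept windows have $\int|\hat\Lambda-g|\,d\rho_I\ge\sigma$. By (B.2) and (B.3), at least $c_*m'/4$ windows have $H_I(\hat\Lambda)\ne0$. Each has a side cell on which $\hat\Lambda$ is constant, and that cell contributes at least $cb^2\ell^3$ to $d^2$. ∎

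Two bounds based on a single window are also needed. They use the following fact.

**Lemma 4.** *Let $\rho$ be a probability measure on $[0,1]$, and let $D\subset(0,1)$ be an interval. There is a point $t_0\in D$, not a visit time, with the following property. Whenever $d\Lambda_0$ has mass at most $\delta$ outside $\{t_0\}$,*
$$\int|g-\Lambda_0|\,d\rho\le\delta+C|D|^{-1/2}d(g,\Lambda_0)\qquad\text{for all }g\in\mathcal F.$$

**Proof.** Averaging over $D$ gives such a point with $\int|t-t_0|^{-1/2}d\rho(t)\le3|D|^{-1/2}$. Take $t\ne t_0$, $x=|t-t_0|$ and $y>0$.

If $g(t)-\Lambda_0(t)=\delta+y$, then $g-\Lambda_0\ge y$ on $[t,t+x)\cap[0,1]$. This set has length $x$ or contains 1, so its $\mu$-measure is at least $cx$. If $\Lambda_0(t)-g(t)=\delta+y$, then $t>t_0$ because $g\ge0$, and $\Lambda_0-g\ge y$ on $[t_0,t]$. In both cases $y\le Cx^{-1/2}d(g,\Lambda_0)$. Now integrate. ∎

**Lemma 5.** *Let $I$ be the window of a cell $J$ of length $\ell$, and let $0<\theta\le1$.*

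*(a) Let $V$ consist of $k$ visits in $J$, each the only visit of its subject in $I$. If $|a_v|\ge\theta\omega(I)/k$ for all $v\in V$ on a common interval $D\subset(0,1)$ of length $\ell$, then $\mathcal R^*\ge c\theta^2\ell/k$.*

*(b) If a visit $(i,j)$ in the interior of $I$ has $W_{i,jj}\ge\theta\omega(I)$, then $\mathcal R^*\ge c\theta^3\ell/K_i$.*

**Proof.** (a) Take $t_0$ from Lemma 4 with $\rho=\rho_I$, and put $\delta=\theta/(64\sqrt k)$. Let $X$ equal $t_0$ with probability $1/2$, be uniform on $I$ with probability $\delta$, and be infinite otherwise. Then $I$ is $2\delta$-noisy, so $|H_I(\Lambda_0)|\ge2\delta\omega(I)$ with probability at least $c_*$.

On that event $d(\hat\Lambda,\Lambda_0)^2\ge c\delta^2\ell$ for a small constant $c$. Otherwise $\hat\Lambda$ would be nonconstant on both side cells, so that $H_I(\hat\Lambda)=0$, while Lemma 4 would give $\int|\hat\Lambda-\Lambda_0|\,d\rho_I<2\delta$. This contradicts (B.2).

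(b) Choose an interval $D\subset I$ of length $\ell/K_i$ containing no visit of subject $i$. Take $t_0\in D$ from Lemma 4 with $\rho=\rho_I$. Let $e_t$ be the vector with entries $1(T_{il}>t)$. Its values just before and just after $T_{ij}$ differ by the $j$th unit vector. By the triangle inequality there is $u\in I$, not a visit time, such that $x=e_u-e_{t_0}$ satisfies $x'W_ix\ge W_{i,jj}/4$.

Put $\delta=\theta/40$. Let $X$ equal $t_0$ with probability $1-2\delta$, equal $u$ with probability $\delta$, and be uniform on $D$ with probability $\delta$. Consider the event that $X_i=u$ and that the visits in $I$ of other subjects with $X\ne t_0$ have total $\omega$-weight at most $4\delta\omega(I)$. By independence and Markov's inequality, it has probability at least $\delta/2$. On this event, with $g_0=1_{[t_0,1]}$,

$$S_{g_0}(u)-S_{g_0}(t)\ge x'W_ix-4\delta\omega(I)\qquad(t\in D).$$

Suppose also that $d(\hat\Lambda,\Lambda_0)^2<c\delta^2|D|$ with $c$ small. Then $\hat\Lambda$ is not constant on $D$, so $S_{\hat\Lambda}(t)=0$ for some $t\in D$. Lemma 4 and $|g_0-\Lambda_0|\le2\delta$ give $\int|\hat\Lambda-g_0|\,d\rho_I\le5\delta$. By the second inequality in (B.2),
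$$S_{\hat\Lambda}(u)\ge(\theta/4-9\delta)\,\omega(I)>0,$$
which contradicts Lemma 1. Hence the risk is at least $c\delta^3|D|$. ∎

### C. Proofs of Theorems 1(a) and 2

**Proof of Theorem 1(a).** Let $\beta=\min(\alpha,2/3)$, and let $\ell_0$ be a power of two within a factor two of $n^{-\gamma/2}$. Then $n\asymp\ell_0^{-2-3\beta/2}$, and (R3) holds with $\beta$ in place of $\alpha$ for $r\le1$.

In this proof, $\lesssim$ and $\gtrsim$ hide constant multiples of fixed powers of $\log n$. Let $Z=(\log n)^z$. The hidden factors will not depend on $z$, so we may fix $z$ large enough for $Z$ to outweigh them. We show that $\mathcal R^*\gtrsim\ell_0^2/Z^3$. All cells are dyadic intervals.

*Step 1: three types of visit.* For every visit $v=(i,j)\in[1/4,3/4]$, we have $|a_v|\gtrsim\omega_v$ on at least one of

$$(t_v-r_v,t_v],\qquad(t_v,t_v+r_v],\qquad(0,T_{i1}],\tag{C.1}$$

where the third is used only if $j=K_i=2$. Indeed, $a_v$ is constant on each interval, and its values on the first two differ by $W_{i,jj}$. This settles $K_i=1$, and also $K_i\ge3$ by W(ii). For $K_i=2$, the available values are $W_{i,11}+W_{i,12}$ and $W_{i,12}$ if $j=1$, and $W_{i,22}$ and $W_{i,12}+W_{i,22}$ if $j=2$. In each pair, one has modulus at least $\omega_v/3$. Assign each visit a *type* accordingly.

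*Step 2: dominating sets.* Say that a nonempty set $V$ of visits in a cell $J$ *dominates* $J$ if $\omega_v\gtrsim\omega(I)/\#V$ for all $v\in V$.

By (R1), (R2) and W(i), cells of length $\ell_0$ in $(0,1)$ satisfy $n^{-A}\le\omega(J)\le n^{A+2}$. From such a cell, move to a neighbor of more than twice the weight for as long as possible. This stops after $O(\log n)$ moves. Starting from cells in $[1/3,2/3]$ spaced $C\log n$ cells apart, we obtain $\gtrsim1/\ell_0$ disjoint windows in $[1/4,3/4]$ with $\omega(I)\le5\omega(J)$.

Let $r_0$ be the least power of two with $r_0\ge(Z\ell_0)^{3/2}$. Classify visits by type, by the dyadic size of $\omega_v$, and by distance class. The distance classes are $r_v<r_0$, and $r\le r_v<2r$ for powers of two $r\in[r_0,1/8]$. There are $O(\log^2n)$ classes in all. In each of our cells, the class $V$ of greatest total weight therefore dominates the cell. By the pigeonhole principle, we may retain $\gtrsim1/\ell_0$ windows whose sets $V$ have a common type, a common distance class, and $k\le\#V<2k$ for a common $k\ge1$.

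*Step 3: subdivision.* Suppose $V$ dominates $J$. Divide $J$ into equal cells $J'$ with windows $I'$, and let $V'$ be the part of $V$ in $J'$. Call $J'$ *good* if $V'$ is nonempty and $\omega(I')\le6\,\omega(I)\,\#V'/\#V$. Then $V'$ dominates each good cell. Since $\sum\omega(I')\le3\omega(I)$, the good cells contain at least half of $V$. We subdivide at most twice.

Next suppose that a set $V$ of visits of one type dominates a cell of length $\ell$, and that $2\ell\le r_v<1/8$ on $V$. Each of these visits is the only one of its subject in the window. According to the type, the intervals in (C.1) all contain $J^-$, all contain $J^+$, or all contain $(0,1/8]$. Lemma 5(a) gives

$$\mathcal R^*\gtrsim\ell/\#V.\tag{C.2}$$

*Step 4: the class $r_v<r_0$.* Subdivide one retained cell into cells of length $\ell=\ell_0^2$. By (R3), a good cell has $\#V'\lesssim n\ell_0^2r_0^\beta+1\lesssim Z$. It thus contains a visit $v=(i,j)$ with $\omega_v\gtrsim\omega(I')/Z$.

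If $K_i\ne2$, then $W_{i,jj}\gtrsim\omega_v$. If $K_i=2$ and $r_v<\ell$, both visits of the subject are interior to $I'$, and the larger diagonal entry of $W_i$ is at least $\omega_v/2$. In these cases Lemma 5(b) gives $\mathcal R^*\gtrsim\ell_0^2/Z^3$.

If $K_i=2$ and $r_v\ge\ell$, use the cell of length $\ell/2$ containing $v$, whose window lies in $I'$. Lemma 5(a) applies as in (C.2), with one visit and $\theta\gtrsim1/Z$. It gives $\mathcal R^*\gtrsim\ell_0^2/Z^2$.

*Step 5: the class $r\le r_v<2r$, with $k\le r/(Z\ell_0^2)$.* If $r<2\ell_0$, subdivide to length $r/2$ and apply (C.2) to a good cell. This gives $\mathcal R^*\gtrsim r/k\ge\ell_0^2$. If $r\ge2\ell_0$ and $kr<1/8$, then $r\le1/16$, and (C.2) gives $\mathcal R^*\gtrsim\ell_0/k\ge\ell_0^2$.

For the remaining case and for Step 6, we use the following law. Given $m$ disjoint windows with cell length $\ell$ and an interval $Q$, let $X$ be, with probability $1/4$ each:

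- uniform on the union of the windows;
- uniform on $Q$;
- a fixed positive time before all visits;
- infinite.

If the windows are $\sigma$-noisy under this law, Lemma 3 with $b=1/(12m\ell)$ shows that

$$m\sigma\ge C_*L\quad\Longrightarrow\quad\mathcal R^*\gtrsim\ell/m.\tag{C.3}$$

Now let $r\ge2\ell_0$ and $kr\ge1/8$. Use all the retained windows and $Q=(0,1)$. By (C.1) they are $\sigma$-noisy, with $p=r/4$ and $\sigma\gtrsim(r/k)^{1/2}\ge Z^{1/2}\ell_0$. Hence $m\sigma\gtrsim Z^{1/2}$, and (C.3) applies. As $m\le1/\ell_0$, we get $\mathcal R^*\gtrsim\ell_0^2$.

*Step 6: the class $r\le r_v<2r$, with $k>r/(Z\ell_0^2)$.* Put $q=r^{2/3}/\ell_0\ge Z$. Some dyadic interval $Q_0$ of length $r$ contains dominated cells of length $\min(\ell_0,r/2)$ whose dominating sets have total size
$$\gtrsim kr/\ell_0\ge q^3/Z.$$
For $r\ge2\ell_0$, this follows by the pigeonhole principle. For $r<2\ell_0$, subdivide one retained cell to length $r/2$, and take the good cell with the most visits from $V$.

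Subdivide these cells to a dyadic length $\ell\asymp\ell_0^2q/Z^2$. This is possible because $\ell_0^2q=\ell_0r^{2/3}\le\min(\ell_0,r)$. By (R3), each new dominating set has size

$$\lesssim n\ell r^\beta+1\lesssim q^{1+3\beta/2}/Z^2+1\lesssim q^2/Z^2.$$

There are therefore $\gtrsim qZ$ good cells. At least a third of them have mutually disjoint windows, so we can choose $m=\lceil q\rceil$ such windows.

Let $Q$ be $Q_0$ extended by $r$ on each side. By (C.1) and $r_v\ge2\ell$, the chosen windows are $\sigma$-noisy, with $p=1/12$ and $\sigma\gtrsim Z/q$. Thus $m\sigma\gtrsim Z$, and (C.3) gives $\mathcal R^*\gtrsim\ell/m\gtrsim\ell_0^2/Z^2$.

Steps 4–6 cover all cases. ∎

**Proof of Theorem 2.** Call $v=(i,j)\in[1/3,2/3]$ *marked* if $K_i\le K_*$, $r_v\ge r$ and $W_{i,jj}\ge2w$. Choose positive constants $K_*,r,w$ so that the expected number of marked visits per subject is positive. With probability tending to one, the design is regular, there are at least $cn$ marked visits, and $\sum_v\omega_v\le Cn$.

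Use cells of length $\ell=\zeta n^{-1/3}$. By (R2), each has at most $Cn\ell$ visits, so at least $c/\ell$ cells have at least $cn\ell$ marked visits. After discarding cells whose windows have large weight, we find $m\ge c/\ell$ of these with disjoint windows and $\omega(I)\le Cn\ell$. The constants do not depend on $\zeta$.

A marked visit has $|a_v|\ge w$ on an interval of length $r$. The windows are therefore $\sigma$-noisy, with $p=r/2$ and $\sigma\ge c(n\ell)^{-1/2}$. Since $m\sigma\ge c\zeta^{-3/2}$, Lemma 3 applies for a small fixed $\zeta$, with $b=1/2$. The conditional risk is at least $cm\ell^3\ge c\zeta^2n^{-2/3}$. ∎

### D. Proofs of Theorems 1(b) and 3

Let $P\in\mathcal P_M$. Extend functions on $[0,1]$ by their endpoint values, and put $O(t,b)=\Lambda_0(t+b)-\Lambda_0(t-b)$. Then $O\le C$ and $\int O(t,b)\,dt\le Cb$.

Let $\xi_v=N_i(t_v)-\Lambda_0(t_v)$. For any constants $c_v$,

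$$\mathrm E\max_{B\text{ interval}}\Big(\sum_{v\in B}c_v\xi_v\Big)^2\le C\Big\{\sum_j\Big(\sum_{j(v)=j}c_v^2\Big)^{1/2}\Big\}^2\le C\sum_vj(v)^2c_v^2.\tag{D.1}$$

The first step applies Doob's inequality to the independent terms with a given index $j$, and then Minkowski's inequality. The second is the Cauchy–Schwarz inequality.

Theorem 1(b) follows from the case $x=1$ of the next lemma. The argument is the familiar one for isotonic regression; compare Zhang (2002).

**Lemma 6.** *Let $e(t)=\mathrm E\{\hat\Lambda_{SK}(t)-\Lambda_0(t)\}^2$, given a regular design. Then $e(1)\le C/n$. If $B\subset[0,1]$ is a Borel set with $|B|\le x$, where $n^{-1/4}\le x\le1$, then $\int_Be(t)\,dt\le Cx^{1/3}n^{-2/3}$.*

**Proof.** At a visit time $s$, $\hat\Lambda_{SK}(s)$ is the maximum over $u\le s$ of the minimum over $u'\ge s$ of the average count in $[u,u']$. Let $\bar\xi(D)$ be the average of $\xi_v$ over $v\in D$. For $n^{-9/10}\le b\le1$, it follows that

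$$-O(t,b)-\max_{u\ge t}|\bar\xi([t-b,u])|\le\hat\Lambda_{SK}(t)-\Lambda_0(t)\le O(t,b)+\max_{u\le t}|\bar\xi([u,t+b])|.$$

For $t\le b$, the maximum on the left can be omitted, because $\hat\Lambda_{SK}\ge0$.

Each interval $D$ occurring here contains 1 or has length at least $b$ within $[0,1]$. So $\#D\ge cnb$ and $\sum_{v\in D}j(v)^2\le C\#D$. Group each nested family according to $2^s\le\#D<2^{s+1}$. By (D.1), a group contributes at most $C2^{-s}$ to the second moment of the maximum. Summing,

$$e(t)\le C\{O(t,b)^2+(nb)^{-1}\}.\tag{D.2}$$

At $t=1$ the error lies between $\bar\xi(\{1\})$ and $\max_u\bar\xi([u,1])$, so the same argument gives $e(1)\le C/n$.

Let $b_s=2^{-s}x^{2/3}n^{-1/3}$ for $0\le s\le s_*$, where $b_{s_*}\asymp x^{1/3}n^{-2/3}$. By Markov's inequality, $B_s=\{t:O(t,b_s)>(nb_s)^{-1/2}\}$ has measure at most $Cx2^{-3s/2}$. At each $t$, use (D.2) with the first $s$ such that $t\notin B_s$, or with $s_*$ if there is none. Then

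$$\int_Be(t)\,dt\le C\sum_s\frac{x2^{-3s/2}}{nb_s}+C\int O(t,b_{s_*})^2dt\le Cx^{1/3}n^{-2/3}.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Integrals involving $\Lambda^\pm$ and $\Delta$ below are over $[3h,1-3h]$.

*Bias.* Compare (3.1) with the identity
$$\Lambda_0(U_0^\pm)=\Lambda_0(U_\kappa^\pm)+\sum_k\{\Lambda_0(U_{k-1}^\pm)-\Lambda_0(U_k^\pm)\}.$$
The shifts by one grid interval bias every term upward in $\Lambda^+$ and downward in $\Lambda^-$. Hence

$$0\le\pm\{\mathrm E\Lambda^\pm(t)-\Lambda_0(t)\}\le\Delta(t):=O(t,2h)+2\sum_{\pm}\sum_{k=0}^\kappa\mathrm E_*O(U_k^\pm,2\eta).\tag{D.3}$$

On each half of the range of $t$, $U_k^\pm$ is $t$ plus a shift whose law does not depend on $t$. Thus $\int\Delta\,dt\le C(h+\kappa\eta)\le Ch$.

*Variance.* Fix a sign and $k$. Let $\varphi_k$ be the density of $Y_k$, and let $\pi_t$ be that of $U_{k-1}^\pm$, so that $\pi_t\le C/(2^kh)$. Consider $t\le1/2$; the other half is symmetric. The pair $(U_{k-1}^\pm,U_k^\pm)$ has density $f_t(u,u+r)=\pi_t(u)\varphi_k(r)$, supported on $r\ge h$.

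The $k$th increment term in (3.1) is a weighted sum of averages $\bar D$ over disjoint sets of subjects. Each coefficient is the integral of $f_t$ over a grid square, so its square is at most $\eta^2\iint f_t^2$ over that square. For $(u,u+r)$ in the square with $r\ge h$, (R4) shows that the corresponding average involves at least $cn\eta^2r^{\alpha-1}$ subjects. Each of their increments has second moment at most $G(u+r+2\eta)-G(u-2\eta)$, where $G(t)=\mathrm E\{N(1)N(t)\}\le M$ is nondecreasing. The variance of the term is therefore at most

$$\frac Cn\iint\pi_t(u)^2\varphi_k(r)^2r^{1-\alpha}\{G(u+r+2\eta)-G(u-2\eta)\}\,du\,dr.$$

Use $\int\pi_t(u)\,dt\le1$, and then integrate over $u$. The integrated variance is at most

$$\frac{C}{n2^kh}\int\varphi_k(r)^2r^{2-\alpha}dr\le\begin{cases}C/\{n(2^kh)^\alpha\}=C\varepsilon2^{-k\alpha},&\alpha<1,\\ C/(nh\log n)=C\varepsilon,&\alpha=1.\end{cases}$$

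By (D.1) and (R2), the term involving $\bar N$ has variance at most $C\|\varphi_\kappa\|_\infty/n\le Cn^{-3/4}\le C\varepsilon$. Minkowski's inequality gives $\int\operatorname{Var}\Lambda^\pm(t)\,dt\le C\varepsilon$.

*Combination.* The median is 1-Lipschitz in each argument. By (D.3),

$$|\tilde\Lambda-\Lambda_0|\le\sum_\pm|\Lambda^\pm-\mathrm E\Lambda^\pm|+\min\{|\hat\Lambda_{SK}-\Lambda_0|,\Delta\}.$$

The integral of $\Delta^2$ over $\{\Delta\le\varepsilon/h\}$ is at most $C\varepsilon$. The rest of $[0,1]$, including the two boundary intervals, has measure at most $x=Ch^2/\varepsilon=Cn^2\varepsilon^3$, which lies in $[n^{-1/4},1]$. Lemma 6 bounds the integrated risk of $\hat\Lambda_{SK}$ there by $Cx^{1/3}n^{-2/3}\le C\varepsilon$. The atom of $\mu$ at 1 contributes at most $C/n$. ∎

**Proof of the lower bound in Theorem 3.** Put $\delta=\varepsilon/h$ and $m=\lfloor1/(4\delta)\rfloor$. Both $\delta$ and $mh$ tend to zero. Let $s_j=1/2+2jh$ for $1\le j\le3m$. Give $X$ mass $\delta$ at each point $s_j+z_jh$, and put the remaining mass at infinity. Here $z_j\in\{0,1\}$ is free for $m<j\le2m$, and is zero otherwise.

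Changing a free $z_j$ changes $\Lambda_0$ by $\delta$ on $B_j=[s_j,s_j+h)$. A subject's data identify which of the intervals cut out by its visits contains $X$. Their law changes only if the subject has a visit in $B_j$. In that case mass $\delta$ moves between the interval ending at its first visit in $B_j$ and the interval starting at its last.

There are at least $m$ further atoms on each side of $B_j$, with spacings at most $3h$. So if one of these two intervals adjoins the visit $v\in B_j$, its mass, including the moving atom, is at least $c\min\{1,\delta(1+r_v/h)\}$. Since $(\sqrt p-\sqrt{p-\delta})^2\le\delta^2/p$, the squared Hellinger distances for the subjects satisfy $H_i^2\le2\delta$ and

$$\sum_iH_i^2\le C\sum_{v\in B_j}\Big(\delta^2+\frac{\delta h}{h+r_v}\Big)\le C\Big\{nh\delta^2+n\delta h^2\sum_{s\ge0:\,2^sh\le1}(2^sh)^{\alpha-1}\Big\}\le C.$$

The second inequality uses (R3) and $nh^{1+\alpha}\ge L^2$. The last uses $nh\delta^2=1$, together with $n\varepsilon h^\alpha=1$ if $\alpha<1$, and $n\varepsilon h\log n=1$ if $\alpha=1$.

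The Hellinger affinity $\prod_i(1-H_i^2/2)$ of the two sample laws is thus bounded below. The two error probabilities of any test sum to at least half the squared affinity. As in Assouad's method, estimate $z_j$ by the value whose mean function is closer to a given estimator in $L_2(B_j,\mu)$. Under the uniform prior on the free coordinates, each decision is wrong with probability at least $c$, and each error contributes at least $c\delta^2h$ to $d^2$. The average risk is at least $cm\delta^2h\ge c\varepsilon$. ∎

## References

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8**, 285–298.

Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electron. J. Statist.* **5**, 1797–1845.

Hu, X. J., Lagakos, S. W. and Lockhart, R. A. (2009). Generalized least squares estimation of the mean function of a counting process based on panel counts. *Statist. Sinica* **19**, 561–580.

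Sun, J. and Kalbfleisch, J. D. (1995). Estimation of the mean function of point processes based on panel count data. *Statist. Sinica* **5**, 279–290.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wellner, J. A. and Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. *Ann. Statist.* **28**, 779–814.

Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* **35**, 2106–2142.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528–555.
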